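\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Non-adaptive group testing with worst-case noise patterns: The Shannon bound with an efficient algorithm, and a square-root barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-adaptive group testing with $d=\lceil n^\theta\rceil$ uniformly random defectives among $n$ items. An adversary who knows the test matrix and the decoder, but not the defective set, flips any chosen fraction of at most $q<1/2$ of the outcomes. For every $\theta\in(0,1)$ we give a matrix and an $O(n\log n)$-time decoder that, for every such noise pattern, make only $o(d)$ mistakes with high probability. The number of tests is within a factor $1+\epsilon$ of $d\log_2(n/d)/(1-H(q))$, the Shannon bound for independent noise, and this is optimal. Exact recovery has a phase transition that independent noise does not have. For $\theta<1/2$ it is achieved efficiently with $O(d\log n)$ tests. For $\theta>1/2$ every design needs $\exp(\Omega(d^2/n))$ tests. For $\theta$ below a positive constant depending on $q$, an exponential-time decoder achieves exact recovery at the Shannon bound.
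\end{abstract}

\section{Introduction}

A group test on a pool of items reports whether the pool contains a defective item~\cite{Dorfman}. Chan, Che, Jaggi and Saligrama~\cite{CCJS} asked how many tests an efficient algorithm needs when each report is wrong independently with probability $q$. They showed that a column-matching rule, NCOMP, comes within an explicit constant factor of the Shannon bound. They also suggested that their approach might extend to {\it all} noise patterns affecting a fraction $q$ of the tests, and likened the two models to those of Shannon and of Gilbert and Varshamov in coding theory.

We take up that question. Our model has the following features.
\begin{itemize}
\item {\it A public non-adaptive design:} One matrix is fixed in advance. The decoder shares no secret with the designer.
\item {\it Worst-case noise:} The set of flipped outcomes is arbitrary apart from its size. It may come in bursts, or be aimed at the tests of particular items.
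\item {\it Small error:} The defective set is uniformly random and independent of the noise. The error probability must be small for {\it each} noise pattern. Some such independence is needed: one defective is the only defective in at most a $1/d$ fraction of the tests, so an adversary who knew the defective set could erase it almost for free.
\item {\it Efficiency:} All our decoders but one run in time nearly linear in $n$.
\end{itemize}

For approximate recovery we show that worst-case noise needs asymptotically no more tests than independent noise, even with efficient decoding. The algorithm gives different items different numbers of tests, runs an NCOMP-type rule on the most heavily tested items first, and then discounts the tests that they explain.

For exact recovery the two kinds of noise are far apart. Independent noise permits $O(d\log n)$ tests for every $\theta<1$. Worst-case noise permits this when $\theta<1/2$, but rules out every polynomial number of tests when $\theta>1/2$.

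Section~\ref{sec:back} gives the model and the algorithms, and Section~\ref{sec:res} states the results. The lower and upper bounds are proved in Sections~\ref{sec:low} and~\ref{sec:up}.

\subsection{Prior Work}

Independent noise is now well understood; see~\cite{AJS}. Scarlett and Cevher~\cite{SC16} showed that the Shannon bound suffices for approximate recovery, without regard to running time. Coja-Oghlan {\it et al.}~\cite{SPARC} attained it in polynomial time by spatial coupling, building on the noiseless result of~\cite{OGT}. That paper and Chen and Scarlett~\cite{ChenS} also found the exact-recovery thresholds of standard random designs. In a spatially coupled design each item meets only a short window of tests. Noise concentrated on a constant fraction of the tests can therefore blank out a constant fraction of the items, so these designs do not serve in our model.

Macula~\cite{Macula} and Cheraghchi~\cite{Cher} treat the model in which the defective set and the noise are both worst-case. There a constant fraction of flips forces $\Omega(d)$ mistakes, however many tests are used~\cite[Lemma 3]{Cher}.

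In coding theory our noise model is called the {\it oblivious} or {\it additive} channel. Its capacity is $1-H(q)$~\cite{CN,Langberg}, and Guruswami and Smith~\cite{GS} achieved this efficiently. Their encoder hides a random permutation inside the codeword. A group-testing ``encoder'' can only take the OR of $d$ fixed columns, so it cannot do this. We know of no earlier sharp result for group testing under oblivious noise.

Several of our tools are borrowed. Successive decoding with unequal signal strengths comes from multiple-access coding~\cite{GRUW} and sparse superposition codes~\cite{JB}. Per-item likelihood scores are used in separate decoding~\cite{SC18}. Removing the last errors by expansion follows~\cite{OGT,SPARC}. Property (P3) below is the usual sampling property of random bipartite graphs~\cite{Zuck}. The union bound over noise vectors in Section~\ref{sec:exh} is in the spirit of~\cite{CN,Langberg}.

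\section{Background}\label{sec:back}

\subsection{Model and Notation}

Fix $\theta\in(0,1)$ and $q\in(0,1/2)$, let $d=\lceil n^\theta\rceil$, and let $n\to\infty$. Both $d$ and $q$ are known. The defective set $\D$ is a uniformly random $d$-subset of $[n]$. For a $T\times n$ binary matrix $M$, let $S_j\subseteq[T]$ be the set of tests containing item $j$. For a set $X$ of items let $N(X)=\bigcup_{j\in X}S_j$, and let $y(X)$ be the indicator vector of $N(X)$. The decoder observes
\[
\hat y=y(\D)\oplus\nu .
\]
The noise vector $\nu\in\{0,1\}^T$ is {\it admissible} if its weight is at most $qT$. We write $Z$ for its support and $z=|Z|/T\le q$. It may depend on $M$ and on the decoder, but not on $\D$. An output $X$ makes $|X\triangle\D|$ {\it mistakes}, and recovery is {\it exact} if $X=\D$.

Let $h$ and $\KL$ be the binary entropy and divergence in nats, and let $H=h/\ln2$. Put $L=\ln n$, $C=\ln2-h(q)$ and $\Lambda=\ln\frac{1-q}{q}$. The Shannon bound is
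\[
T_0=\frac{d\ln(n/d)}{C}=\frac{d\log_2(n/d)}{1-H(q)} .
\]
The letters $c>0$ and $A$ denote constants that do not depend on $n$ or $\nu$. They may change from line to line.

For $u\in[1/2,1]$ define
\begin{gather*}
p(u)=q+\frac{1-2q}{2u},\qquad I(u)=u\,\KL(q\|p(u)),\\
\lambda_u(1)=\ln\frac{1-q}{1-p(u)},\qquad \lambda_u(0)=\ln\frac{q}{p(u)} .
\end{gather*}
Then $1/2\le p(u)\le1-q$ and $-\Lambda\le\lambda_u(0)<0<\lambda_u(1)\le\Lambda$. One may read $I(u)$ as the information that a test gives about one of its items, when half of all tests are truly negative and a fraction $u$ are not yet explained by known defectives. Finally, let $\rho\in(q,1/2)$ solve $\KL(\rho\|q)=\KL(\rho\|\tfrac12)$, and call the common value $\chi$.

\subsection{Algorithms}

\noindent{\bf The graded matrix.}
The design parameters are an integer $K$ and positive constants $c_1,\dots,c_K$. Put $\Sigma=\sum_k1/c_k$ and
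\begin{equation}\label{eq:T}
T=\Big\lceil\frac{K\,dL}{\Sigma\ln2}\Big\rceil,\qquad u_k=2^{-(k-1)/K}\quad(k\le K+1).
\end{equation}
Split the items into $K$ classes, class $k$ having $(1+o(1))n/(c_k\Sigma)$ items. Independently for each item $j$ of class $k$, let $S_j$ be a uniformly random set of $w_k=\lceil c_kL\rceil$ tests. Every class is thus spread over all the tests.

\smallskip
\noindent{\bf The matching rule.}
Given a set $U$ of explained tests and parameters $(u,\tau)$, compute
\[
m_j=|\{t\in S_j:\hat y_t=0\}|,\qquad s_j=\sum_{t\in S_j\setminus U}\lambda_u(\hat y_t).
\]
The rule accepts $j$ if $m_j\le\rho|S_j|$ and $s_j\ge\tau L$. The first condition is the NCOMP test of~\cite{CCJS}. Its role here is to reject non-defective items on which the noise is concentrated.

\smallskip
\noindent{\bf Graded COMP (GCOMP).}
Fix $\delta>0$ and start with $X=\emptyset$. For $k=1,\dots,K$, set $U=N(X)$ and apply the rule to all items of class $k$, with $u=u_k$ and $\tau=(1+\delta/2)(1-\theta)$. Then add the accepted items to $X$. This takes time $O(n\log n)$.

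\smallskip
\noindent{\bf Clean-up.}
Given an estimate $X$, apply the rule to every item $j$, with $U=N(X\setminus\{j\})$, $u=1/2$ and $\tau=1-\theta$. Replace $X$ by the set of accepted items. Do this $\lceil\log_2d\rceil+1$ times. With a counter for each test, it takes time $O(n\log^2n)$.

\section{Main Results}\label{sec:res}

\subsection{Lower Bounds}

The first bound is the standard counting argument, included as a benchmark.

\begin{theorem}[Folklore]\label{thm:count}
Let $\epsilon\in(0,1)$ and $T\le(1-\epsilon)T_0$. For every matrix and decoder there is an admissible $\nu$ under which the probability of making at most $\epsilon d/2$ mistakes is $o(1)$.
\end{theorem}

\begin{theorem}\label{thm:barrier}
Let $\theta>1/2$ and $\ln T=o(d^2/n)$. For every matrix and decoder there is an admissible $\nu$ under which the probability of exact recovery is $o(1)$.
\end{theorem}

\subsection{Upper Bounds}

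Below, a {\it typical} matrix means all but an $o(1)$ fraction of the graded matrices with suitable parameters. The matrix is fixed before $\nu$ is chosen, and the remaining probability is over $\D$ alone. Our main result matches Theorem~\ref{thm:count}.

\begin{theorem}\label{thm:approx}
For all $\theta\in(0,1)$ and $\epsilon>0$ there are $c,A,\zeta_0>0$ such that a typical matrix with $T\le(1+\epsilon)T_0$ has the following property. For every admissible $\nu$, with probability at least $1-n^{-c}$, GCOMP makes at most $dn^{-c}$ mistakes. On the same event, if any $\zeta T\le\zeta_0T$ further outcomes are flipped with knowledge of $\D$, it makes at most $dn^{-c}+A\zeta d$ mistakes.
\end{theorem}

For exact recovery define
\begin{gather*}
G(\xi)=\tfrac12\big(1+q^\xi(1-q)^{1-\xi}+q^{1-\xi}(1-q)^\xi\big),\\
\kappa=\max\Big\{\frac\theta\chi,\ \inf_{0<\xi<1}\frac{1-\xi(1-\theta)}{-\ln G(\xi)}\Big\},\\
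\beta=\Big(\int_{1/2}^1\min\Big\{\frac{I(u)}{1-\theta},\frac1\kappa\Big\}\frac{du}u\Big)^{-1}.
\end{gather*}

\begin{theorem}\label{thm:exact}
Let $\theta<1/2$ and $\epsilon>0$. For a typical matrix with $T\le(1+\epsilon)\beta d\ln n$ and every admissible $\nu$, GCOMP followed by clean-up recovers $\D$ exactly with probability at least $1-n^{-c}$. Moreover $\beta\to1/C$ as $\theta\to0$.
\end{theorem}

\begin{theorem}\label{thm:exh}
Let $\theta<1/2$ and $\epsilon>0$. For a typical matrix with
\[
T\le(1+\epsilon)\max\{T_0,\ \kappa d\ln n/\ln2\}
\]
there is an exponential-time decoder that, for every admissible $\nu$, recovers $\D$ exactly with probability $1-o(1)$. There is $\theta_0(q)>0$ such that for $\theta\le\theta_0(q)$ the maximum is $T_0$. In that range the optimal number of tests for exact recovery is $(1+o(1))T_0$.
\end{theorem}

For example, taking $\xi=0.8$ shows that $\theta_0(0.05)=0.08$ is valid.

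\noindent{\bf Note:} We do not determine the optimal constant for exact recovery when $\theta_0(q)<\theta<1/2$, nor the behaviour at $\theta=1/2$. The efficient bound of Theorem~\ref{thm:exact} meets the Shannon bound only in the limit $\theta\to0$.

\section{Proof of lower bounds}\label{sec:low}

In both proofs we choose $\nu$ at random among admissible vectors, independently of $\D$. Some fixed $\nu$ is then at least as harmful. We may assume that the decoder is deterministic.

\smallskip
\noindent{\bf Proof of Theorem~\ref{thm:count}:}
Let $\nu$ be uniform among the vectors of weight $\lfloor qT\rfloor$. A successful pair $(\D,\nu)$ is determined by $\hat y$ together with the set of mistakes. So the success probability is at most
\[
\frac{2^T\sum_{i\le\epsilon d/2}\binom ni}{\binom{T}{\lfloor qT\rfloor}\binom nd}
\le\exp\Big(CT-\big(1-\tfrac\epsilon2\big)d\ln\tfrac nd+O(d)\Big),
\]
which is $o(1)$. \hfill$\Box$

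\smallskip
\noindent{\bf Proof of Theorem~\ref{thm:barrier}:}
Put $g=\ln(nT)$, so that $g\to\infty$ and $g=o(d^2/n)$. Call a test {\it light} if it has at most $2gn/d$ items, and {\it heavy} otherwise. Let
\[
m=\lfloor\min\{qd/(2g),\ gn/d\}\rfloor,
\]
and note that $md/n\to\infty$. On average an item lies in at most $2gT/d$ light tests. Let $J$ consist of the $m$ items in the fewest light tests. The set $Z_0$ of light tests meeting $J$ has size at most $2gTm/d\le qT$. Let $\nu$ be uniform among the vectors supported on $Z_0$.

A heavy test has at least $gn/d$ items outside $J$. It therefore misses $\D\setminus J$ with probability at most $e^{-g}=1/(nT)$. So with probability at least $1-1/n$, the vectors $y(\D)$ and $y(\D\setminus J)$ differ only on $Z_0$. When this happens, the conditional law of $\hat y$ given $\D$ equals that of $y(\D\setminus J)\oplus\nu$. Giving the decoder the latter vector instead changes its success probability by at most $1/n$.

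Given $\D\setminus J$ and $\nu$, the set $\D\cap J$ is uniform among the $r$-subsets of $J$, where $r=d-|\D\setminus J|$. If $0<r<m$, it is guessed with probability at most $1/m$. Also $\Pr(r=0)\le e^{-md/n}$ and $\Pr(r=m)\le d/n$. All these terms vanish. \hfill$\Box$

\section{Proofs of upper bounds}\label{sec:up}

\subsection{Preliminaries}

The first lemma shows that successive decoding wastes no information.

\begin{lemma}\label{lem:area}
The function $I$ is strictly decreasing, and
\[
\int_{1/2}^uI(v)\frac{dv}v=u\,[h(p(u))-h(q)].
\]
At $u=1$ this equals $C$. At $u=2^{a-1}$, with $0\le a\le1$, it is at least $aC$.
\end{lemma}

\noindent{\bf Proof:}
With $x=(1-2q)/(2u)$ we have $I(u)=\frac{1-2q}2\KL(q\|q+x)/x$. The divergence is strictly convex in $x$ and vanishes at $0$, so this ratio increases with $x$. The right side of the identity vanishes at $u=1/2$. Its derivative is $h(p)-h(q)-(p-q)h'(p)=\KL(q\|p)$, where $p=p(u)$. For the last claim, in the variable $\ln v$ we integrate a decreasing function over the first $a$-fraction of its interval. \hfill$\Box$

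\smallskip
Write $w^*=\max_kw_k$ and $\mathrm{ex}(J)=\sum_{j\in J}|S_j|-|N(J)|$.

\begin{lemma}\label{lem:matrix}
Fix the design parameters and $\eta>0$. There is $\epsilon_0>0$ such that a typical matrix satisfies the following.
\begin{itemize}
\item[(P1)] Every test has $(1+o(1))\frac{n\ln2}{Kd}$ items of each class. Any two tests share $O(n/d^2+L)$ items. Any two items share $O(1)$ tests.
\item[(P2)] $\mathrm{ex}(J)\le\eta|J|L$ whenever $|J|\le\epsilon_0d$.
\item[(P3)] For every $Z\subseteq[T]$ and all $k,r$, the number of items $j$ of class $k$ with $|S_j\cap Z|=r$ is at most
\[
3n\tbinom{w_k}rz^r(1-z)^{w_k-r}+2T,\qquad z=|Z|/T.
\]
\end{itemize}
\end{lemma}

\noindent{\bf Proof:}
If $Y$ is a sum of independent indicators, then $\E2^Y\le e^{\E Y}$, and hence
\begin{equation}\label{eq:tail}
\Pr(Y\ge2\E Y+x)\le2^{-x}.
\end{equation}

(P1) By (\ref{eq:T}), the mean number of items of a class in a test is $(1+o(1))n\ln2/(Kd)=n^{\Omega(1)}$, so the first claim follows from the Chernoff bound. The second follows from (\ref{eq:tail}) with $x=10L$. Two given items share $\lceil3/\theta\rceil$ tests with probability at most $((w^*)^2/T)^{3/\theta}\le n^{-3+o(1)}$, which gives the third.

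(P2) Let $|J|=m$, and reveal the tests of its items one at a time. Each repeats an earlier one with conditional probability at most $Am/d$. So the probability that some $J$ of size $m$ fails is at most $\big(n\,2^{w^*}(A\epsilon_0)^{\eta L}\big)^m$. This is at most $n^{-m}$ if $\epsilon_0$ is small. Now sum over $m$.

(P3) Since $w_k^2=o(T)$, the probability that $|S_j\cap Z|=r$ is at most $1+o(1)$ times the corresponding binomial probability. Apply (\ref{eq:tail}) with $x=2T$, and take a union bound over the at most $2^TK(w^*+1)$ choices of $(Z,k,r)$. \hfill$\Box$

\smallskip
The next lemma is the link between worst-case and independent noise. Apart from $dn^{o(1)}$ exceptions, the items behave as they would under independent noise of rate $z$. The exceptions are rarely defective, and when non-defective they rarely pass the NCOMP test.

For an item $j$ and $t\in S_j$, let $\sigma_t$ be the least class of a defective other than $j$ in test $t$. Put $\sigma_t=K+1$ if there is none. Let $\sigma$ be a random variable on $\{1,\dots,K+1\}$ with $\Pr(\sigma\ge i)=u_i$.

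\begin{lemma}\label{lem:transfer}
Assume (P1) and (P3). Fix a class $k$, a real function $f$ on $\{1,\dots,K+1\}\times\{0,1\}$, and $\mu\in(0,\frac12-\rho)$. Put $w=w_k$ and
\begin{gather*}
F_j=\sum_{t\in S_j}f(\sigma_t,\nu_t),\qquad g_b=\E e^{f(\sigma,b)},\\
g=(1-z)g_0+zg_1,\qquad B=e^{-w\KL(\rho+\mu\|1/2)}.
\end{gather*}
Call $j$ {\it plausible} if $m_j\le(\rho+\mu)w$. Then, uniformly in $\nu$ and $x\in\mathbb R$, and with $j$ ranging over class $k$:
\begin{itemize}
\item[(a)] $\Pr(j\notin\D,\ j\text{ plausible})\le n^{o(1)}B$.
\item[(b)] The expected number of $j\in\D$ with $F_j\ge x$ is at most $n^{o(1)}(de^{-x}g^w+d^2/n)$.
\item[(c)] The expected number of plausible $j\notin\D$ with $F_j\ge x$ is at most $n^{o(1)}(ne^{-x}g^w+dB)$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof:}
Let $r=|S_j\cap Z|$. We first show that
\begin{equation}\label{eq:mgf}
\begin{aligned}
\E[e^{F_j}\one\{j\notin\D\}]&\le n^{o(1)}g_0^{w-r}g_1^r,\\
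\E[e^{F_j}\one\{j\in\D\}]&\le n^{o(1)}(d/n)\,g_0^{w-r}g_1^r .
\end{aligned}
\end{equation}
Both integrands depend only on $\D\cap V$, where $V$ is the set of items lying in some test of $S_j$. By (P1), $|V|=o(n)$. Let $\D^*$ contain each item independently with probability $d/n$. For $R\subseteq V$,
\[
\frac{\Pr(\D\cap V=R)}{\Pr(\D^*\cap V=R)}=\frac{\Pr(\mathrm{Bin}(n-|V|,\frac dn)=d-|R|)}{\Pr(\mathrm{Bin}(n,\frac dn)=d)} .
\]
The numerator on the right is $O(d^{-1/2})$ and the denominator is $\Theta(d^{-1/2})$. So we may work with $\D^*$, for which $F_j$ is independent of the status of $j$.

By (P1), $O(L^2(n/d^2+L))$ other items share two or more tests with $j$. Let $Y$ of them lie in $\D^*$. Then $\E Y=o(1)$, and deleting these items changes $F_j$ by at most $AY$. After the deletion the $\sigma_t$, $t\in S_j$, are independent of one another and of $Y$. Each test has lost only $o(n/d)$ items, so $\Pr(\sigma_t\ge i)=u_i+o(1)$ by (P1). Since $\E e^{AY}=1+o(1)$ and $(1+o(1))^w=n^{o(1)}$, we obtain (\ref{eq:mgf}).

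(a) For $j\notin\D$ we have $\hat y_t=\one\{\sigma_t\le K\}\oplus\nu_t$. Since $\Pr(\sigma\le K)=1/2$, the bit $\one\{\sigma\le K\}\oplus b$ is uniform for {\it both} values of $b$. Apply (\ref{eq:mgf}) to $-\alpha$ times the indicator that this bit is $0$. Then $g_0=g_1=(1+e^{-\alpha})/2$, and Markov's inequality with the best $\alpha>0$ gives (a).

(b), (c) Group the items by $r$. For each $r$, bound the first $3n\binom wrz^r(1-z)^{w-r}$ items using (\ref{eq:mgf}) and Markov's inequality. Summing over $r$ gives the terms containing $g^w$. By (P3), at most $2T(w+1)=dn^{o(1)}$ items remain. Each of them contributes at most $d/n$ in (b), and at most $n^{o(1)}B$ in (c). \hfill$\Box$

\smallskip
From now on assume also that $\mu<\rho-q$. For a defective item, $m_j=\sum_{t\in S_j}\nu_t$. Take $f(\sigma,b)=\alpha b$ in (b), use $z\le q$, and optimize $\alpha>0$. This gives, within class $k$,
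\begin{multline}\label{eq:mism}
\E|\{j\in\D:m_j\ge(\rho-\mu)w\}|\\
\le n^{o(1)}\big(de^{-w\KL(\rho-\mu\|q)}+d^2/n\big).
\end{multline}

The {\it ideal input} of the matching rule consists of $\hat y=y(\D)\oplus\nu$ and the set $U$ that would be used if the current estimate were correct. Thus $U\cap S_j=\{t:\sigma_t<k\}$ in stage $k$ of GCOMP, and $U\cap S_j=\{t:\sigma_t\le K\}$ in clean-up. Call $j$ {\it fragile} if, on the ideal input, one of the following holds:
\begin{itemize}
\item $j\in\D$, and either $m_j\ge(\rho-\mu)w$ or $s_j\le(\tau+\mu)L$;
\item $j\notin\D$, $j$ is plausible, and $s_j\ge(\tau-\mu)L$.
\end{itemize}
Changing the input at one test changes $m_j$ by at most $1$ and $s_j$ by at most $2\Lambda$. Put $\eta'=\mu\min\{c_1,\dots,c_K,1/(2\Lambda)\}$. Then {\it a non-fragile item is classified correctly whenever the input differs from the ideal one on fewer than $\eta'L$ of its tests.} We use Lemma~\ref{lem:matrix} with $\eta=\eta'/8$.

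\subsection{Approximate Recovery}

\noindent{\bf Proof of Theorem~\ref{thm:approx}:}
Take $c_k=(1+\delta)(1-\theta)/I(u_k)$. The Riemann sum $\frac{\ln2}K\sum_kI(u_k)$ tends to $C$ by Lemma~\ref{lem:area}. So (\ref{eq:T}) gives $T\le(1+\epsilon)T_0$ for small $\delta$ and large $K$. The rest of the proof uses only
\begin{equation}\label{eq:ck}
c_kI(u_k)\ge(1+\delta)(1-\theta).
\end{equation}
Take $\mu<\delta(1-\theta)/2$. Then $1-\theta<\tau-\mu$ and $\tau+\mu<c_kI(u_k)$. Fix a class $k$, and write $u=u_k$, $p=p(u)$ and $\lambda=\lambda_u$.

{\it Fragile defectives.} By (\ref{eq:mism}), the condition on $m_j$ contributes at most $dn^{-c}$ in expectation. For the score, take $f(\sigma,b)=-\alpha\one\{\sigma\ge k\}\lambda(1\oplus b)$ with $\alpha>0$, so that $F_j=-\alpha s_j$. Since $z\le q$ and $\lambda(0)<\lambda(1)$,
\begin{align*}
g&\le1-u+u\big[(1-q)e^{-\alpha\lambda(1)}+qe^{-\alpha\lambda(0)}\big]\\
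&=\exp\big(-\alpha I(u)+O(\alpha^2)\big).
\end{align*}
For small $\alpha$ we get $n^{\alpha(\tau+\mu)}g^w\le n^{-c}$. Lemma~\ref{lem:transfer}(b) now bounds this contribution by $dn^{-c}$ as well.

{\it Fragile non-defectives.} Take
\[
f(\sigma,b)=\one\{\sigma\ge k\}\,\lambda\big(\one\{\sigma\le K\}\oplus b\big),
\]
so that $F_j=s_j$. With $p_z=z+(1-2z)/(2u)$,
\[
g=1-u+u\Big[(1-p_z)\frac{1-q}{1-p}+p_z\frac qp\Big].
\]
The bracket is decreasing in $p_z$ and equals $1$ when $p_z=p$. Since $u\le1$, the quantity $p_z$ is non-increasing in $z$, so $p_z\ge p$. Hence $g\le1$. Lemma~\ref{lem:transfer}(c) gives the bound $n^{o(1)}(n^{1-\tau+\mu}+dB)\le dn^{-c}$.

By Markov's inequality, with probability at least $1-n^{-c}$ the total number $\Phi$ of fragile items is at most $dn^{-c}$.

{\it Propagation of mistakes.} Let $E$ be a set of at most $\eta'\epsilon_0dL/4$ tests, and let $J$ be the set of items having at least $\eta'L$ tests in $E$. For $J'\subseteq J$ with $|J'|\le\epsilon_0d$, property (P2) gives
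\[
|E|\ge\sum_{j\in J'}|S_j\cap E|-\mathrm{ex}(J')\ge\eta'|J'|L/2 .
\]
So $|J'|\le\epsilon_0d/2$. It follows that $J$ itself may be taken as $J'$, and $|J|\le2|E|/(\eta'L)$.

Let $e_k$ be the number of mistakes in classes $1,\dots,k$, with $e_0=0$. In stage $k$ the input differs from the ideal one on a set $E$ of at most $w^*e_{k-1}+\zeta T$ tests. Provided $E$ is as small as required above,
\[
e_k\le e_{k-1}+\Phi+\frac{2|E|}{\eta'L}\le A(e_{k-1}+\Phi+\zeta d).
\]
As $K$ is fixed, induction shows that the proviso holds for small $\zeta_0$ and large $n$, and that $e_K\le A(\Phi+\zeta d)$. \hfill$\Box$

\subsection{Efficient Exact Recovery}

\begin{lemma}\label{lem:clean}
Let $\theta<1/2$ and $\min_kc_k>\kappa$. There is $\epsilon_0>0$ such that the following holds for a typical matrix and every admissible $\nu$. With probability at least $1-n^{-c}$, clean-up turns every estimate having at most $\epsilon_0d/2$ mistakes into $\D$.
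\end{lemma}

\noindent{\bf Proof:}
Choose $\xi\in(0,1)$ such that $-c_k\ln G(\xi)>1-\xi(1-\theta)$ for all $k$. Here $\lambda=\lambda_{1/2}$ has $\lambda(1)=-\lambda(0)=\Lambda$.

For defectives, apply Lemma~\ref{lem:transfer}(b) with
\[
f(\sigma,b)=-(1-\xi)\one\{\sigma=K+1\}\lambda(1\oplus b).
\]
For non-defectives, apply Lemma~\ref{lem:transfer}(c) with
\[
f(\sigma,b)=\xi\one\{\sigma=K+1\}\lambda(b).
\]
In both cases $g$ increases with $z$ and equals $G(\xi)$ at $z=q$. Together with (\ref{eq:mism}), this bounds the expected number of fragile items in a class by $n^{o(1)}$ times
\[
n^{1-\xi(1-\theta)+\mu}G(\xi)^w+de^{-w\KL(\rho-\mu\|q)}+dB+\frac{d^2}n .
\]
For small $\mu$ every term is at most $n^{-c}$, by the choice of $\xi$ and because $c_k\chi>\theta$ and $\theta<1/2$. So with probability at least $1-n^{-c}$ no item is fragile.

Suppose this holds. Let $W$ be the current set of mistakes, of size $m$ with $1\le m\le\epsilon_0d/2$. An item $j$ that is misclassified in the next round has at least $\eta'L$ tests in $N(W\setminus\{j\})$. Let $J$ be any set of at most $m$ such items. The number of incidences between $W\cup J$ and tests containing two or more of its members is at least $\eta'L|J|$. It is also at most $2\,\mathrm{ex}(W\cup J)\le4\eta mL=\eta'mL/2$. Thus $|J|\le m/2$, and each round at least halves the number of mistakes. A correct estimate is left unchanged. \hfill$\Box$

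\smallskip
\noindent{\bf Proof of Theorem~\ref{thm:exact}:}
Take $c_k=(1+\delta)\max\{(1-\theta)/I(u_k),\kappa\}$. By (\ref{eq:T}), $T\le(1+\epsilon)\beta dL$ for small $\delta$ and large $K$. Condition (\ref{eq:ck}) holds, so GCOMP makes $o(d)$ mistakes, and Lemma~\ref{lem:clean} removes them.

Next, $G(1)=1$ and $G'(1)=(1-2q)\Lambda/2=I(1/2)$. Letting $\theta\to0$ and then $\xi\to1$ in the definition of $\kappa$ gives
\begin{equation}\label{eq:kappa}
\limsup_{\theta\to0}\kappa\le1/I(1/2).
\end{equation}
Since $I(u)\le I(1/2)$, Lemma~\ref{lem:area} shows that $\beta\to1/C$. \hfill$\Box$

\subsection{Exact Recovery at the Shannon Bound}\label{sec:exh}

\noindent{\bf Proof of Theorem~\ref{thm:exh}:}
Take $K=1$ and
\[
c_1=(1+\delta)\max\{(1-\theta)\ln2/C,\ \kappa\},
\]
with $\delta<\epsilon$, and write $w=w_1$. Then $T$ is as claimed. Also $dw=(\ln2+o(1))T$ and $CT\ge(1+\delta-o(1))d\ln(n/d)$. By Lemma~\ref{lem:clean} it suffices to find an estimate with at most $\epsilon_0d/2$ mistakes. Put $a_0=\epsilon_0/10$, where we may assume $\epsilon_0\le1$. Let $\gamma\le a_0$ be a small constant. The constants implied by $O(\gamma)$ below depend only on $a_0$ and $q$.

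{\it The decoder.} Call a set $X$ of items {\it balanced on} $R\subseteq[T]$ if
\[
\big|\,|R\setminus N(S)|-2^{-|S|/d}|R|\,\big|\le\gamma T\quad\text{for all }S\subseteq X .
\]
Let $\Li=\{j:m_j\le\rho w\}$. The decoder considers all $X\subseteq\Li$ that are balanced on $[T]$ and satisfy $(1-\gamma)d\le|X|\le d$. It outputs one that minimizes the Hamming distance $\mathrm{dist}(y(X),\hat y)$, or the empty set if there is none. It {\it fails} if the output has more than $(2a_0+3\gamma)d$ mistakes.

{\it Witnesses.} Fix $\nu$. Let $D$ and $P$ be disjoint sets of items with $|D|=d$. Call $(D,P)$ a {\it witness} if one of the following holds.
\begin{itemize}
\item[(i)] $P=\emptyset$, and $D$ is not balanced on both $[T]$ and $Z$.
\item[(ii)] $D$ is balanced on both, and $|P|\ge a_0d$. Moreover, for some $S\subseteq D$ the set $S\cup P$ is balanced on $[T]$, has size in $[(1-2\gamma)d,d]$, and satisfies
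\[
\mathrm{dist}\big(y(S\cup P),\,y(D)\oplus\nu\big)\le|Z|+2\gamma T .
\]
\end{itemize}
This event depends only on the columns of $D\cup P$. We claim that for fixed $D$ and $\nu$, and a random matrix,
\begin{equation}\label{eq:wit}
\sum_P\Pr\big((D,P)\text{ is a witness}\big)\le e^{-cT}.
\end{equation}

For (i), first draw the tests of each item of $D$ with replacement. Then $|R\setminus N(S)|$ is a $1$-Lipschitz function of at most $T$ independent draws, with mean $2^{-|S|/d}|R|+o(T)$. By McDiarmid's inequality~\cite{McD}, it violates the balance condition with probability at most $2e^{-\gamma^2T/2}$. Conditioning on no repeats within a column restores the true law, at the cost of a factor at most $(1-w^2/T)^{-d}=n^{O(1)}$. A union bound over the $2^d=e^{o(T)}$ sets $S$ gives $e^{-cT}$.

For (ii), fix $S$ and $P$ of admissible sizes, with $|P|=ad$. Condition on columns of $D$ that make it balanced on $[T]$ and $Z$. Put $u=2^{a-1}$, $p=p(u)$, $p_z=z+(1-2z)/(2u)$ and $R=[T]\setminus N(S)$. Let $v$ and $\hat v$ be the restrictions to $R$ of $y(P)$ and of $y(D)\oplus\nu$. Up to errors $O(\gamma)T$, the balance of $D$ gives:
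\begin{itemize}
\item $|R|=uT$ and $|Z\cap R|=zuT$;
\item $\hat v$ has $(1-z)T/2+z(u-\frac12)T=up_zT$ zeros.
\end{itemize}
Outside $R$, the vectors compared in (ii) differ exactly on $Z\setminus R$. So (ii) forces $\mathrm{dist}(v,\hat v)\le zuT+O(\gamma)T$. The balance of $S\cup P$ forces $v$ to have $T/2+O(\gamma)T$ zeros.

Let $Q$ be the law of independent bits on $R$ that equal $0$ with probability $1/(2u)\in[1/2,2^{-a_0}]$. The law of $v$ is invariant under permutations of $R$. Hence a particular value of $v$ with $i=T/2+O(\gamma)T$ zeros has probability at most
\[
\tbinom{|R|}i^{-1}\le e^{O(\gamma)T}Q(v).
\]
Let $\Pi(\hat v|v)$ be the transition probability of the binary symmetric channel with crossover $q$. For $v$ within the above distance of $\hat v$,
\[
\Pi(\hat v|v)\ge q^{zuT}(1-q)^{(1-z)uT}e^{-O(\gamma)T}.
\]
On the other hand, summing over all $v$,
\[
\sum_vQ(v)\Pi(\hat v|v)\le p^{up_zT}(1-p)^{u(1-p_z)T}e^{O(\gamma)T}.
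\]
So (ii) holds for this $S$ and $P$ with probability at most $\exp(-uT\psi(z)+O(\gamma)T)$, where
\[
\psi(z)=z\ln\frac q{1-q}+\ln(1-q)-p_z\ln p-(1-p_z)\ln(1-p).
\]
We have $\psi'(z)=-\Lambda+(1/u-1)\ln\frac p{1-p}\le0$ and $\psi(q)=h(p)-h(q)$. Therefore $u\psi(z)\ge aC$, by Lemma~\ref{lem:area}.

There are at most $\exp(ad\ln(n/d)+O(d))$ choices of $S$ and $P$ with $|P|=ad$. Their total contribution is at most $\exp(-aCT\delta/(1+\delta)+O(\gamma)T)$. Since $a\ge a_0$, this proves (\ref{eq:wit}) for small $\gamma$.

{\it All noise vectors at once.} Fix an integer $\omega\ge3/c$, with $c$ as in (\ref{eq:wit}). Draw independent uniform $d$-sets $D_1,\dots,D_\omega$. Let $\pi_\nu(M)$ be the probability that there are witnesses $(D_i,P_i)$ for which the sets $D_i\cup P_i$ are pairwise disjoint. Disjoint sets of columns are independent, so $\E_M\pi_\nu\le e^{-3T}$. By Markov's inequality and a union bound over at most $2^T$ vectors, a typical matrix satisfies
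\begin{equation}\label{eq:pi}
\pi_\nu(M)\le e^{-2T}\quad\text{for every admissible }\nu .
\end{equation}

Fix such a matrix that also satisfies Lemma~\ref{lem:matrix}. Fix $\nu$, and let $\varphi$ be the probability that the decoder fails. Let $W$ be any fixed set of at most $2\omega d$ items. Then, with probability $1-o(1)$ uniformly in $W$ and $\nu$,
\[
\D\cap W=\emptyset,\qquad|\Li\cap W|\le\gamma d,\qquad|\D\setminus\Li|\le\gamma d .
\]
The first holds because $\theta<1/2$. The second holds because Lemma~\ref{lem:transfer}(a) gives $\Pr(j\in\Li)\le n^{-c}$ for {\it every} item $j$. The third follows from (\ref{eq:mism}).

Suppose that these three statements hold and the decoder fails. We show that there is a witness $(\D,P)$ disjoint from $W$. If $\D$ is not balanced on both $[T]$ and $Z$, take $P=\emptyset$. Otherwise $\D\cap\Li$ is among the sets that the decoder considers. Its distance from $\hat y$ is at most $|Z|+\gamma dw\le|Z|+\gamma T$, so the same bound holds for the output $X$. Failure implies $|X\setminus\D|>(a_0+\gamma)d$. Take $S=X\cap\D$ and $P=X\setminus(\D\cup W)$. This removes at most $\gamma d$ items from $X$, so (ii) holds.

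Now draw $D_1,\dots,D_\omega$ in turn, each time letting $W$ be the union of the witnesses already chosen. This shows that $\pi_\nu(M)\ge\max\{\varphi-o(1),0\}^\omega$. By (\ref{eq:pi}), $\varphi=o(1)$ uniformly in $\nu$. Since $2a_0+3\gamma\le\epsilon_0/2$, clean-up completes the recovery.

Finally, Lemma~\ref{lem:area} gives $C<I(1/2)\ln2$. By (\ref{eq:kappa}), we then have $\kappa/\ln2<(1-\theta)/C$ for all sufficiently small $\theta$. This gives $\theta_0(q)$, and Theorem~\ref{thm:count} supplies the matching lower bound. \hfill$\Box$

\end{document}
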